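\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bn}{{\bm{n}}}
\newcommand{\be}{\bm{\epsilon}}
\newcommand{\Q}{\mathcal{Q}}

\title{A short proof of the generalised Airy distribution for the accumulated area of $N$ vicious Brownian paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The formulas of P\'erez Castillo and Boyer for the distribution of the total area under $N$ non-intersecting Brownian paths are proved by one elementary argument. It applies to every $N$, to reunions and meanders, and to an absorbing or a reflecting wall. The Vandermonde determinant of the Airy roots comes from the Wronskian identity, and the same identity gives the normalisation. No series expansion of a Slater determinant is needed.

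\medskip\noindent
\textbf{Keywords} Vicious walkers $\cdot$ Airy distribution function $\cdot$ Slater determinants $\cdot$ Interlacing
\end{abstract}

\section{Introduction}

Paths conditioned to avoid one another, known as vicious walkers since the work of Fisher \cite{Fisher}, are a basic model of interfaces and are closely tied to random matrices and free fermions. In the presence of a wall, their positions \cite{KTNK,TW}, their maximal height \cite{SMCR} and their behaviour under an area tilt \cite{IVW} have all been studied. The area under a single excursion has a history of its own. Darling and Louchard \cite{Darling,Louchard} found its Laplace transform, Tak\'acs \cite{Takacs} gave the now standard form of its density, and Majumdar and Comtet \cite{MC} rederived both from a path integral. Janson \cite{Janson} surveys the subject. P\'erez Castillo and Boyer \cite{PCB} extended these formulas to the total area under $N$ vicious paths, for reunions and meanders and for both absorbing and reflecting walls.

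Theirs is the only derivation for general $N$ that we know of (we refer to its arXiv version). It expands a Slater determinant of Airy functions in a multiple Taylor series and locates the first surviving term through the structure of the Abramochkin polynomials, with one family for each wall. The free propagators are written as sine and cosine integrals and expanded in turn, and the reunion constants are obtained from Selberg's integral. The coefficients in the density satisfy a recurrence whose solution is identified from a database of integer sequences. Limits are taken term by term without estimates.

Here all the expansions are replaced by one lemma, which compares a Slater determinant near the wall with a fixed polynomial. Its proof uses only the differential equation, so it serves for both walls, and for the free propagator as well as the Airy one. The reunion constant is read off without any integration. The passage to the limit is justified by $e^{-\lambda A}\le1$, and the coefficients in the density come from the chain rule.

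The ingredients of the lemma are classical. The Wronskian step is the one in Liouville's proof of Sturm's theorem on zeros, see \cite[Sect.~2]{BH}. Integrating determinants over interlacing points is a standard device of total positivity \cite{Karlin}, and Assiotis, O'Connell and Warren \cite[Sects.~3.9--3.10]{AOW} use it to build eigenfunctions of non-colliding diffusions. The behaviour of the free propagator near the origin is also known \cite{KTNK,TW}. Our contribution is to use these tools to shorten and complete the proof of the formulas in \cite{PCB}.

Section~\ref{sec:model} defines the model and Section~\ref{sec:prop} recalls the propagators, which are also the starting point of \cite{PCB}. Section~\ref{sec:walls} proves the lemma and obtains the four Laplace transforms (Theorem~\ref{thm:LT}). These are inverted in Section~\ref{sec:inv} (Theorem~\ref{thm:pdf}). Section~\ref{sec:mom} deduces the series for the negative moments, Abel-summed in the case of meanders. Two appendices deal with normalisation and with the derivatives needed for the inversion.

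\section{Model definitions}
\label{sec:model}

Let $\bx(t)=(x_1(t),\dots,x_N(t))$ consist of $N\ge1$ independent standard Brownian motions on the half-line. We put $\sigma=1$ if they are absorbed at $0$ and $\sigma=0$ if they are reflected there. The accumulated area and the Weyl chamber are
\[
A=\sum_{i=1}^N\int_0^Tx_i(t)\,dt,\qquad W_N=\{\bx:0<x_1<\dots<x_N\}.
\]
For $\lambda\ge0$ and $\bx,\by\in W_N$, the propagator is the continuous density given by
\[
G^\lambda_T(\bx,\by)\,d\by=\mathbb{E}_{\bx}\bigl[e^{-\lambda A};\ \text{no absorption or collision up to time }T,\ \bx(T)\in d\by\bigr].
\]
In particular $0\le G_T^\lambda\le G_T^0$.

Start the particles at $\be\in W_N$ and condition them to survive without colliding. In a \emph{reunion} they are also conditioned to return to $\be$ at time $T$, while in a \emph{meander} the end point is free. Following \cite{PCB}, we want the Laplace transforms of $A$ as the starting point approaches the origin:
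\begin{equation}\label{eq:def}
\widehat{\mathcal S}^{(r)}_N(\lambda,T)=\lim_{\be\to\bm0}\frac{G_T^\lambda(\be,\be)}{G_T^0(\be,\be)},\qquad
\widehat{\mathcal S}^{(m)}_N(\lambda,T)=\lim_{\be\to\bm0}\frac{\int_{W_N}G_T^\lambda(\be,\by)\,d\by}{\int_{W_N}G_T^0(\be,\by)\,d\by}.
\end{equation}
Here $\be$ may tend to $\bm0$ in any manner inside $W_N$. By Brownian scaling the ratios are unchanged under $(\be,\lambda,T)\mapsto(\be/\sqrt T,\lambda T^{3/2},1)$, so the limits depend only on $s=\lambda T^{3/2}$. We may therefore compute them with
\begin{equation}\label{eq:scale}
\lambda=\tfrac12,\qquad T=(2s)^{2/3}.
\end{equation}
Throughout, $\Delta_N(b_1,\dots,b_N)=\prod_{i<j}(b_i-b_j)$, and $C$ denotes positive constants depending at most on $N$ and $T$.

\section{Propagators}
\label{sec:prop}

The weight $e^{-\lambda A}$ amounts to killing each particle at rate $\lambda x$. The Karlin--McGregor formula \cite{KM} and the Feynman--Kac formula thus give
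\begin{equation}\label{eq:KM}
G_T^\lambda(\bx,\by)=\det_{1\le i,j\le N}g_T^\lambda(x_i,y_j),
\end{equation}
where $g^\lambda_T$ is the heat kernel of $-\frac12\partial_x^2+\lambda x$ on the half-line, with the Dirichlet ($\sigma=1$) or Neumann ($\sigma=0$) condition. For $\lambda=0$ the method of images yields
\begin{equation}\label{eq:images}
g_T^0(x,y)=\sqrt{\frac{2}{\pi T}}\;e^{-(x^2+y^2)/2T}\times
\begin{cases}\sinh(xy/T),&\sigma=1,\\ \cosh(xy/T),&\sigma=0.\end{cases}
\end{equation}

For $\lambda=\frac12$, let $-\alpha_n$ and $-\beta_n$ ($n\ge1$) be the zeros of $\Ai$ and $\Ai'$. Put $a_n=\alpha_n$ if $\sigma=1$ and $a_n=\beta_n$ if $\sigma=0$. These numbers are positive and increasing, with $a_n\sim(3\pi n/2)^{2/3}$ \cite[Sect.~10.4]{AS}. The eigenfunction expansion of the heat kernel is
\[
g^{1/2}_T(x,y)=\sum_{n\ge1}w_nf_n(x)f_n(y)\,e^{-a_nT/2},\qquad
f_n(x)=\frac{\Ai(x-a_n)}{\Ai^{(\sigma)}(-a_n)},\qquad w_n=\|f_n\|_2^{-2}.
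\]
Since $(x\Ai^2-\Ai'^2)'=\Ai^2$, we have $w_n=1$ if $\sigma=1$ and $w_n=1/\beta_n$ if $\sigma=0$. For $\bn\in\{1,2,\dots\}^N$ write
\[
\Phi_\bn(\bx)=\det_{1\le i,j\le N}f_{n_i}(x_j),\qquad w_\bn=\prod_iw_{n_i},\qquad \gamma_\bn=\sum_ia_{n_i},\qquad \Delta_\bn=\Delta_N(a_{n_1},\dots,a_{n_N}).
\]
The Cauchy--Binet formula turns \eqref{eq:KM} into
\begin{equation}\label{eq:spec}
G_T^{1/2}(\bx,\by)=\frac1{N!}\sum_\bn w_\bn\,\Phi_\bn(\bx)\,\Phi_\bn(\by)\,e^{-\gamma_\bn T/2}.
\end{equation}

\section{Absorbing and reflecting boundary conditions}
\label{sec:walls}

Let $p_k(x)=x^{2k+\sigma}/(2k+\sigma)!$ and $\kappa_N=\prod_{k=0}^{N-1}(2k+\sigma)!$. The polynomial
\[
h_N(\bx)=\det_{1\le i,j\le N}p_{i-1}(x_j)=\frac1{\kappa_N}\prod_ix_i^\sigma\prod_{i<j}(x_j^2-x_i^2)
\]
is positive on $W_N$ and homogeneous of degree $d=N(N-1+\sigma)$. It describes a Slater determinant near the wall, whatever the potential.

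\begin{lemma}
Let $V$ be real and continuous on $[0,\delta]$, let $b_1,\dots,b_N$ be real, and let $\phi_i$ solve
\[
\phi_i''=(V-b_i)\phi_i,\qquad \phi_i(0)=1-\sigma,\qquad\phi_i'(0)=\sigma .
\]
Suppose that $e^{-\eta}\le\phi_i(x)/x^\sigma\le e^{\eta}$ on $(0,\delta]$ for all $i$. Then for each $\bx\in W_N$ with $x_N\le\delta$,
\[
\det_{1\le i,j\le N}\phi_i(x_j)=\Delta_N(b_1,\dots,b_N)\,h_N(\bx)\,e^{\theta}\qquad\text{for some }|\theta|\le N(2N-1)\eta .
\]
\end{lemma}

\begin{proof}
We use induction on $N$, the case $N=1$ being the hypothesis. For $\omega=\phi_1$ or $\omega=p_0$, and for continuous $\chi=O(x^\sigma)$, set
\[
(I_\omega\chi)(x)=\omega(x)\int_0^x\frac{dy}{\omega(y)^2}\int_0^y\omega(z)\chi(z)\,dz .
\]
Denote by $[\chi_1,\dots,\chi_N](\bx)$ the determinant of the matrix $\chi_i(x_j)$. Then
\begin{equation}\label{eq:inter}
[\omega,I_\omega\chi_1,\dots,I_\omega\chi_{N-1}](\bx)
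=\int\prod_{j=1}^N\omega(x_j)\prod_{j=1}^{N-1}\frac{\omega(z_j)}{\omega(y_j)^2}\;[\chi_1,\dots,\chi_{N-1}](\bz)\,d\bz\,d\by,
\end{equation}
where the integral is over $x_j<y_j<x_{j+1}$ and $y_{j-1}<z_j<y_j$, with $y_0=0$. To see this, take the factor $\omega(x_j)$ out of column $j$, so that the first row consists of ones. Differences of consecutive columns eliminate that row and produce the integrals over $y_j$. Inside those integrals, differences of consecutive columns produce the integrals over $z_j$.

The Wronskian $\phi_1\phi_i'-\phi_1'\phi_i=\phi_1^2(\phi_i/\phi_1)'$ vanishes at $0$ and has derivative $(b_1-b_i)\phi_1\phi_i$. Also $\phi_i/\phi_1\to1$ at $0$. Integrating twice gives $\phi_i-\phi_1=(b_1-b_i)I_{\phi_1}\phi_i$, and direct integration gives $p_{k+1}=I_{p_0}p_k$. Hence
\begin{align*}
[\phi_1,\dots,\phi_N]&=[\phi_1,I_{\phi_1}\phi_2,\dots,I_{\phi_1}\phi_N]\,\prod_{i=2}^N(b_1-b_i),\\
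h_N&=[p_0,I_{p_0}p_0,\dots,I_{p_0}p_{N-2}].
\end{align*}
Apply \eqref{eq:inter} to both lines, and the induction hypothesis to $[\phi_2,\dots,\phi_N](\bz)$. After extracting $\Delta_N(b_1,\dots,b_N)$ from the first line, we have two integrals of positive functions over the same domain. The weight in \eqref{eq:inter} has $4N-3$ factors $\omega^{\pm1}$, so the logarithms of the two integrands differ by at most
\[
(4N-3)\eta+(N-1)(2N-3)\eta=N(2N-1)\eta .
\]
The same then holds for the integrals.
\end{proof}

We apply the lemma twice. First take $V=0$ and $b_i=-y_i^2$, so that $\phi_i(x)$ is $\sinh(xy_i)/y_i$ or $\cosh(xy_i)$. In both cases $1\le\phi_i(x)/x^\sigma\le e^{xy_i}$, so $\delta=x_N$ and $\eta=x_Ny_N$ are admissible. From \eqref{eq:KM} and \eqref{eq:images}, first for $T=1$ and then by scaling, we get for all $\bx,\by\in W_N$
\begin{equation}\label{eq:free}
G^0_T(\bx,\by)=\frac{K_N}{T^{d+N/2}}\,h_N(\bx)\,h_N(\by)\,e^{-(|\bx|^2+|\by|^2)/2T+\theta},\qquad|\theta|\le\frac{2N^2x_Ny_N}{T},
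\end{equation}
where $K_N=(2/\pi)^{N/2}\kappa_N$.

Next take $V(x)=x$, $\phi_i=f_{n_i}$ and $\delta=\epsilon_N$. Since $f_n(x)/x^\sigma\to1$ as $x\to0$, we can let $\eta\to0$ with $\be$. For each fixed $\bn$ this gives
\begin{equation}\label{eq:lim}
\lim_{\be\to\bm0}\frac{\Phi_\bn(\be)}{h_N(\be)}=\Delta_\bn .
\end{equation}

To sum over $\bn$ we use the familiar bound of an eigenfunction by the diagonal of the heat kernel. All terms of \eqref{eq:spec} are non-negative when $\bx=\by$. Therefore, by \eqref{eq:free}, for $|\be|\le1$ and all $\bn$,
\begin{equation}\label{eq:dom}
w_\bn\Phi_\bn(\be)^2e^{-\gamma_\bn T/4}\le N!\,G^{1/2}_{T/2}(\be,\be)\le N!\,G^0_{T/2}(\be,\be)\le C\,h_N(\be)^2 .
\end{equation}

\subsection{Reunions}

Put $\bx=\by=\be$ in \eqref{eq:spec} and divide by $h_N(\be)^2$. By \eqref{eq:dom} the terms are at most $Ce^{-\gamma_\bn T/4}$, which is summable. Dominated convergence, \eqref{eq:lim} and \eqref{eq:free} give
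\begin{equation}\label{eq:reunion}
\frac{G_T^{1/2}(\be,\be)}{h_N(\be)^2}\to\frac1{N!}\sum_\bn w_\bn\Delta_\bn^2\,e^{-\gamma_\bn T/2},\qquad
\frac{G_T^0(\be,\be)}{h_N(\be)^2}\to\frac{K_N}{T^{d+N/2}} .
\end{equation}

\subsection{Meanders}

Define
\[
B_\bn=\int_{W_N}\Phi_\bn(\by)\,d\by,\qquad K_N'=K_N\int_{W_N}h_N(\by)\,e^{-|\by|^2/2}\,d\by .
\]
The number $B_\bn$ is the coefficient called $B_N^{(A)}$ or $B_N^{(R)}$ in \cite{PCB}. Since $\Ai$ is bounded on $\mathbb R$ and integrable at $+\infty$,
\[
\sqrt{w_n}\,\|f_n\|_1\le\Bigl(\int_0^\infty\Ai^2\Bigr)^{-1/2}\int_{-a_n}^\infty|\Ai|\le Ca_n,
\qquad\text{and so}\qquad
\sqrt{w_\bn}\int_{W_N}|\Phi_\bn|\le C\prod_ia_{n_i}.
\]
Put $\bx=\be$ in \eqref{eq:spec} and divide by $h_N(\be)$. By the last bound and \eqref{eq:dom}, the terms have $L^1(W_N)$ norm at most $Ce^{-3\gamma_\bn T/8}\prod_ia_{n_i}$, which is summable. We may thus integrate and pass to the limit term by term. Dominated convergence also applies to the integral of \eqref{eq:free}, because of its Gaussian factor. Hence
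\begin{equation}\label{eq:meander}
\int_{W_N}\frac{G_T^{1/2}(\be,\by)}{h_N(\be)}\,d\by\to\frac1{N!}\sum_\bn w_\bn\Delta_\bn B_\bn\,e^{-\gamma_\bn T/2},\qquad
\int_{W_N}\frac{G_T^0(\be,\by)}{h_N(\be)}\,d\by\to\frac{K_N'}{T^{d/2}} .
\end{equation}

Taking the quotients in \eqref{eq:reunion} and \eqref{eq:meander} and substituting \eqref{eq:scale}, we have proved the following.

\begin{theorem}\label{thm:LT}
Let $N\ge1$, $\sigma\in\{0,1\}$ and $\lambda,T>0$. The limits \eqref{eq:def} exist and are given by the absolutely convergent series
\begin{equation}\label{eq:LT}
\widehat\Q_N(s)=\frac{s^{E_N}}{A_N}\sum_\bn c_\bn\exp\bigl(-2^{-1/3}\gamma_\bn s^{2/3}\bigr),\qquad s=\lambda T^{3/2},
\end{equation}
where, for reunions and meanders respectively,
\begin{align*}
c^{(r)}_\bn&=w_\bn\Delta_\bn^2, & E_N^{(r)}&=\tfrac13N(2N-1+2\sigma), & A_N^{(r)}&=2^{-E_N^{(r)}}N!\,K_N,\\
c^{(m)}_\bn&=w_\bn\Delta_\bn B_\bn, & E_N^{(m)}&=\tfrac13N(N-1+\sigma), & A_N^{(m)}&=2^{-E_N^{(m)}}N!\,K_N'.
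\end{align*}
\end{theorem}

The duplication formula $(2j+\sigma)!=2^{2j+\sigma}j!\,\Gamma(j+\sigma+\frac12)/\sqrt\pi$ puts the reunion constant in the form found in \cite{PCB},
\[
A_N^{(r)}=\frac{2^{E_N^{(r)}/2}}{\pi^N}\prod_{j=0}^{N-1}\Gamma(j+2)\,\Gamma\bigl(j+\sigma+\tfrac12\bigr).
\]
Appendix~\ref{app:norm} gives a similar product for $A_N^{(m)}$. It also checks that no mass escapes to infinity as $\be\to\bm0$, a point that \cite{PCB} takes as part of the model. Consequently $A/T^{3/2}$ converges in distribution, and \eqref{eq:LT} is the Laplace transform of the limit law.

\section{Inverse Laplace transform}
\label{sec:inv}

For $\operatorname{Re}s>0$ we have $\operatorname{Re}s^{2/3}\ge\frac12|s|^{2/3}$. The series \eqref{eq:LT} therefore converges locally uniformly in this half-plane, and represents the Laplace transform there by analytic continuation. Since $\gamma_\bn\ge a_1>0$, the sum of the absolute values of its terms decays faster than any power of $|s|$ on the line $\operatorname{Re}s=1$. By Fourier inversion the limit law has a density $\Q_N$ that is smooth on $\mathbb R$. By Fubini's theorem, $\Q_N$ and its derivatives can be computed term by term.

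As in \cite{PCB}, we use the known density of the one-sided stable law of index $2/3$, see \cite[Eq.~(89)]{Janson}. With $U$ the confluent hypergeometric function, put
\[
R_\ell(x,\gamma)=u^{2/3}e^{-u}\,U\bigl(\tfrac16-\ell,\tfrac43,u\bigr),\qquad u=\frac{2\gamma^3}{27x^2}.
\]
After rescaling, that density reads, for $x,\gamma>0$,
\begin{equation}\label{eq:stable}
F(x,\gamma):=\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}e^{sx-2^{-1/3}\gamma s^{2/3}}\,ds=\sqrt{\frac3\pi}\;\frac{R_0(x,\gamma)}{x}.
\end{equation}
Applying $(-2^{1/3}\partial_\gamma)^k\partial_x^q$ inserts the factor $s^{q+2k/3}$ under the integral. Appendix~\ref{app:F} shows that, for integers $q\ge0$ and $k\in\{0,1,2\}$,
\begin{equation}\label{eq:dF}
\partial_\gamma^k\partial_x^qF=\sqrt{\frac3\pi}\;\frac1{x^{q+1}\gamma^k}\sum_{q/2\le\ell\le q}\ \sum_{j=0}^kC_\ell^{(q)}D_j^{(k)}(\ell)\,R_{\ell+j},
\end{equation}
where
\begin{gather*}
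C_\ell^{(q)}=\frac{2^{2\ell-q}\,q!}{(q-\ell)!\,(2\ell-q)!},\qquad D_0^{(0)}=1,\qquad D_0^{(1)}=-\tfrac32(2\ell+1),\qquad D_1^{(1)}=-3,\\
D_0^{(2)}=\tfrac34(2\ell+1)(6\ell+5),\qquad D_1^{(2)}=3(6\ell+7),\qquad D_2^{(2)}=9 .
\end{gather*}
Every non-negative multiple of $1/3$, except $1/3$ itself, has the form $q+2k/3$ with such $q$ and $k$. We thus arrive at the generalised Airy distributions.

\begin{theorem}\label{thm:pdf}
Let $N\ge1$ and $\sigma\in\{0,1\}$. For reunions and for meanders, $A/T^{3/2}$ converges in distribution as $\be\to\bm0$ to a law with a smooth density $\Q_N$. If $E_N\ne\frac13$, write $E_N=q+2k/3$ with an integer $q\ge0$ and $k\in\{0,1,2\}$. Then, for $x>0$,
\begin{equation}\label{eq:pdf}
\Q_N(x)=\frac{(-1)^k2^{k/3}}{A_N\,x^{q+1}}\sqrt{\frac3\pi}\ \sum_\bn\frac{c_\bn}{\gamma_\bn^k}\sum_{q/2\le\ell\le q}\ \sum_{j=0}^kC_\ell^{(q)}D_j^{(k)}(\ell)\,R_{\ell+j}(x,\gamma_\bn).
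\end{equation}
If $E_N=\frac13$, the right-hand side with $(q,k)=(0,2)$ equals $\Q_N'(x)$, and $\Q_N(0)=0$.
\end{theorem}

The four cases of \eqref{eq:pdf} are Eqs.~(19)--(22) of \cite{PCB}. The value $E_N=\frac13$ occurs only for $N=1$, for the absorbing meander and the reflecting reunion, and \cite{PCB} also treats this exponent through the derivative. For one excursion, $A_1^{(r)}=1/\sqrt{2\pi}$ and $(q,k)=(1,0)$, so \eqref{eq:pdf} becomes Tak\'acs's formula $2\sqrt6\,x^{-2}\sum_nR_1(x,\alpha_n)$.

\section{Moments}
\label{sec:mom}

Negative moments follow by the Mellin transform, as in \cite{FL,PCB}. Put $t=2^{-1/3}s^{2/3}$ and $\Theta(t)=\sum_\bn c_\bn e^{-\gamma_\bn t}=A_Ns^{-E_N}\widehat\Q_N(s)$. The last expression shows that $\Theta$ is positive and decreasing. For $\nu>0$ and $p=\frac32(\nu+E_N)$, Tonelli's theorem gives
\[
M_{N,-\nu}:=\int_0^\infty x^{-\nu}\Q_N(x)\,dx=\frac1{\Gamma(\nu)}\int_0^\infty s^{\nu-1}\widehat\Q_N(s)\,ds
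=\frac{3\cdot2^{p/3-1}}{A_N\Gamma(\nu)}\int_0^\infty t^{p-1}\Theta(t)\,dt .
\]
For $\delta>0$ the series for $\Theta(t+\delta)$ can be integrated term by term, and monotone convergence yields
\[
M_{N,-\nu}=\frac{3\cdot2^{p/3-1}\,\Gamma(p)}{A_N\,\Gamma(\nu)}\ \lim_{\delta\downarrow0}\sum_\bn c_\bn\,\gamma_\bn^{-p}e^{-\delta\gamma_\bn}.
\]
The series in \cite{PCB} are those with $\delta=0$. For reunions one may always set $\delta=0$, since $c_\bn\ge0$. For meanders the terms have signs, and one may do so whenever the resulting series converges absolutely.

\section{Conclusions}

The four generalised Airy distributions rest on one fact: near the wall, a Slater determinant is asymptotic to $h_N$ times the Vandermonde determinant of its energies. Each Wronskian supplies one factor $b_i-b_j$, and the remaining factor is an integral of a positive function, so there are no cancellations to follow. The lemma holds for any continuous potential, and may therefore be of use for other functionals of the form $\sum_i\int_0^TV(x_i(t))\,dt$. The area under an individual path is not of this form, and the question raised in \cite{PCB} about its distribution is not addressed here.

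\appendix

\section{On the normalisation}
\label{app:norm}

\paragraph{Total mass.}
Take $T=1$ and $|\be|\le1$. Let $Z_t(\bx)=G_t^0(\bx,\be)$ for reunions and $Z_t(\bx)=\int_{W_N}G_t^0(\bx,\by)\,d\by$ for meanders. Under the conditioned law, the position $\bx(t)$ at a time $0<t<1$ has density $G_t^0(\be,\by)Z_{1-t}(\by)/Z_1(\be)$. With $\rho=2/(2-t)$, formula \eqref{eq:images} gives
\[
e^{y^2/4}g_t^0(x,y)=\rho^{1/2}e^{\rho x^2/4}g^0_{\rho t}(\rho x,y).
\]
By \eqref{eq:KM} and the Chapman--Kolmogorov equation, the conditioned average satisfies
\[
\bigl\langle e^{|\bx(t)|^2/4}\bigr\rangle=\rho^{N/2}e^{\rho|\be|^2/4}\,\frac{Z_{1-t+\rho t}(\rho\be)}{Z_1(\be)}.
\]
Both $\rho$ and $1-t+\rho t$ lie in $[1,2]$, and $h_N(\rho\be)=\rho^dh_N(\be)$. So \eqref{eq:free} bounds the right-hand side uniformly in $t$ and $\be$. Since $\sum_ix_i\le\sqrt N\,e^{|\bx|^2/4}$, the mean $\langle A\rangle$ is bounded uniformly in $\be$. The laws of $A$ are therefore tight. Their Laplace transforms converge by Theorem~\ref{thm:LT}, so they converge weakly to a probability law with transform \eqref{eq:LT}.

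\paragraph{The meander constant.}
This constant is left unevaluated in \cite{PCB}, and nothing above depends on its evaluation. It follows from the Selberg-type integral \cite[Eq.~(17.6.6)]{Mehta}, which was used for the absorbing wall in \cite{KTNK}:
\[
\int_{\mathbb R^N}e^{-|\by|^2/2}\prod_i|y_i|^\sigma\prod_{i<j}|y_j^2-y_i^2|\,d\by
=2^{(d+N)/2}\prod_{j=1}^N\frac{\Gamma(1+\frac j2)\,\Gamma(\frac{j+\sigma}2)}{\Gamma(\frac32)} .
\]
The left-hand side equals $2^NN!\,(\pi/2)^{N/2}K_N'$. Hence
\[
A_N^{(m)}=2^{E_N^{(m)}/2}\Bigl(\frac2\pi\Bigr)^N\prod_{j=1}^N\Gamma\Bigl(1+\frac j2\Bigr)\Gamma\Bigl(\frac{j+\sigma}2\Bigr).
\]

\section{Derivatives of the stable density}
\label{app:F}

Put $v=1/u=\mu x^2$, where $\mu=27/(2\gamma^3)$, and regard $R_\ell$ as a function of $v$. The relation $uU'(a,b,u)=(a-b+u)U(a,b,u)-U(a-1,b,u)$ \cite[Sect.~13.4]{AS} reads
\begin{equation}\label{eq:ladder}
v\,\partial_vR_\ell=\bigl(\ell+\tfrac12\bigr)R_\ell+R_{\ell+1}.
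\end{equation}
So the function $\psi(v)=v^{-1/2}R_0$ has derivatives $\psi^{(\ell)}(v)=v^{-\ell-1/2}R_\ell$, and \eqref{eq:stable} says that $F=\sqrt{3\mu/\pi}\;\psi(\mu x^2)$. Taking the coefficient of $\xi^q/q!$ in
\[
\psi\bigl(\mu(x+\xi)^2\bigr)=\sum_{\ell\ge0}\frac{\psi^{(\ell)}(v)}{\ell!}\,\mu^\ell\xi^\ell(2x+\xi)^\ell
\]
gives $\partial_x^q\,\psi(\mu x^2)=x^{-q}\sum_\ell C_\ell^{(q)}v^\ell\psi^{(\ell)}(v)$. This is \eqref{eq:dF} for $k=0$.

On functions of $v$ we have $\gamma\partial_\gamma=-3v\partial_v$ and $\gamma^2\partial_\gamma^2=9(v\partial_v)^2+3v\partial_v$. By \eqref{eq:ladder},
\begin{align*}
\gamma\,\partial_\gamma R_\ell&=-\tfrac32(2\ell+1)R_\ell-3R_{\ell+1},\\
\gamma^2\partial_\gamma^2R_\ell&=\tfrac34(2\ell+1)(6\ell+5)R_\ell+3(6\ell+7)R_{\ell+1}+9R_{\ell+2},
\end{align*}
which gives \eqref{eq:dF} for $k=1$ and $k=2$.

\end{document}
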